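# A Short Convergence Proof for a Quasi-Monte-Carlo-Based Feasible Sequential System of Linear Equations Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible linear-equations method of Zhou, Su, and Jiang for two-stage stochastic quadratic programs is revisited, with misprints in its statement corrected. The hypotheses are theirs: bounded feasible sets, independent active constraint gradients, bounded and uniformly positive definite matrices, and a uniform quadrature error bound. One inequality between consecutive iterations replaces their analysis by cases. It shows that a power of the Karush-Kuhn-Tucker (KKT) residual is summable, so every accumulation point of the primal-dual sequence is a KKT pair. Under second-order sufficiency, strict complementarity, and a Dennis-Moré condition, a single argument then gives both of their superlinear convergence theorems.

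## 1. Introduction

In a stochastic program with recourse, the objective contains an integral that usually has to be approximated while the optimization proceeds. We consider the problem

$$\min\ f(x)=P(x)+\int_\Omega Q(x,\omega)\,p(\omega)\,d\omega\quad\text{subject to}\quad c(x)\le 0, \tag{1}$$

where

$$Q(x,\omega)=\max\left\{-\tfrac12y^TGy+y^T(h(\omega)-Tx)\ \middle|\ y\in\mathcal Z\right\},\qquad \mathcal Z=\{y\mid Wy\le q\}\neq\emptyset .$$

Here $P:R^n\to R$ and $c:R^n\to R^m$ are of class $C^2$, the matrix $G$ is symmetric positive definite, $p$ is a probability density, and the integral is finite. Write $\mathcal F=\{x\mid c(x)\le0\}$ and $I_0(x)=\{i\mid c_i(x)=0\}$.

**Assumption 1.** The sets $\mathcal F$ and $\mathcal Z$ are compact.

**Assumption 2.** For each $x\in\mathcal F$, the family $(\nabla c_i(x))_{i\in I_0(x)}$ is linearly independent.

The maximizer $y(x,\omega)$ defining $Q$ is the projection of $G^{-1}(h(\omega)-Tx)$ onto $\mathcal Z$ in the norm given by $G$. Hence $\nabla_xQ=-T^Ty(x,\omega)$ is bounded and Lipschitz in $x$, uniformly in $\omega$. It follows that $\nabla f$ exists and is Lipschitz on bounded sets.

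Let $f_\nu$ be the function obtained by replacing the integral with a $\nu$-point quasi-Monte-Carlo rule, and let $g_\nu=\nabla f_\nu$. Fix $\delta\in(1/2,1)$.

**Assumption 3.** As $\nu\to\infty$,

$$e(\nu):=\max_{x\in\mathcal F}\big(|f(x)-f_\nu(x)|+\|\nabla f(x)-g_\nu(x)\|\big)=o(\nu^{-\delta}).$$

Zhou, Su, and Jiang work throughout with the stronger bound $e(\nu)=O((\log\nu)^{m-1}/\nu)$ [1, (5)–(6)]. They proposed a feasible sequential system of linear equations (SSLE) method for (1). Their main theorem states that each accumulation point of its primal-dual iterates is a KKT pair [1, Theorem 20]. They also give superlinear convergence under further conditions [1, Theorems 35 and 40].

The method belongs to the QP-free family of Panier et al. [2]. Yang et al. [3] used four linear systems restricted to a working set, and Facchinei et al. [4] identified active constraints by the square root of a KKT residual. Zhou et al. [5] and Chen et al. [6] built the working set from the multiplier of the previous iteration. Those papers treat different, deterministic algorithms. For the present algorithm the only proof we know is that of [1], and our comparison is with it.

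The difficulty is that the working set is chosen from the *previous* residual. If that residual were much smaller than the current one, an omitted constraint could block the step. In [1] this is handled by seven lemmas on subsequences (Lemmas 13–19). They distinguish whether the current and previous working sets are empty, and whether the previous iterates approach a KKT pair. The proof below differs in three ways.

(a) One inequality, Lemma 8, bounds the current residual by a constant times the square of the working-set threshold. It is a quantitative form of the observation in [1, Lemma 15] that constraints with positive limiting multipliers stay in the working set.

(b) Global convergence then follows from the usual summation of Armijo decreases. This gives the stronger conclusion that a power of the residual is summable.

(c) One local argument covers both empty and nonempty active sets.

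No lemma of [1] is assumed. Section 2 states the algorithm and its basic estimates. Section 3 proves global convergence, Section 4 proves the superlinear rate, and Section 5 concludes.

## 2. Algorithm

Let $L(x,\lambda)=f(x)+\lambda^Tc(x)$ and

$$\Phi(x,\lambda)=\begin{pmatrix}\nabla f(x)+\nabla c(x)\lambda\\ \min\{-c(x),\lambda\}\end{pmatrix},\qquad \mathcal R(x,\lambda)=\|\Phi(x,\lambda)\|,$$

where the minimum is componentwise. The KKT pairs of (1) are exactly the zeros of $\mathcal R$, and $\mathcal R$ is Lipschitz on bounded sets. Define $\mathcal R_\nu$ in the same way with $g_\nu$ in place of $\nabla f$. Then

$$|\mathcal R-\mathcal R_\nu|\le e(\nu)\quad\text{on }\mathcal F\times R^m. \tag{2}$$

An index set used as a subscript selects components, and $\mathbf 1$ is a vector of ones. The dependence of $v$ and $d_0,\dots,d_3$ on $k$ is left implicit.

**Algorithm 4** (see [1, Algorithm 3]).

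**(S.0) Initialization.** Choose $\sigma,\sigma_1,\theta,\beta,w\in(0,1)$, $\eta\in(2,3)$, $u\in(0,1/2)$, $M>0$, $\varepsilon>0$, and numbers $\alpha_k>0$ with $\sum\alpha_k<\infty$. Take $x^0=x^1$ with $c(x^0)<0$, $\lambda^0=0$, a symmetric positive definite $H_1$, and sample sizes with $n_j^{-\delta}<\alpha_j$ for $j=0,1$. Set $k=1$.

**(S.1) Working set.** Put

$$\psi_k=\min\Big\{M,\ \Big[2\big(n_{k-1}^{-2\delta}+\mathcal R_{n_{k-1}}(x^{k-1},\lambda^{k-1})^2\big)\Big]^{1/4}\Big\}, \tag{3}$$

$$J_k=\{i\mid c_i(x^k)+\varepsilon\psi_k>0\},\qquad N_k=\nabla c_{J_k}(x^k),\qquad V_k=\begin{pmatrix}H_k&N_k\\N_k^T&0\end{pmatrix}.$$

While $|\det V_k|<w$, replace $(\varepsilon,w)$ by $(\sigma\varepsilon,\sigma_1w)$ and recompute $J_k,N_k,V_k$. The final $\varepsilon$ and $w$ are kept for the next iteration.

**(S.2) Directions.** For $\nu=n_k,n_k+1,\dots$, put $g^k=g_\nu(x^k)$ and let $(d(b),\mu(b))$ denote the solution of

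$$V_k\begin{pmatrix}d\\ \mu\end{pmatrix}=\begin{pmatrix}-g^k\\ b\end{pmatrix}. \tag{4}$$

Let $\lambda^k\in R^m$ equal $\mu(0)$ on $J_k$ and zero elsewhere, and set

$$d_0=d(0),\qquad v=\min\{-c_{J_k}(x^k),\lambda^k_{J_k}\},\qquad d_1=d(v).$$

Stop at the first $\nu$ with $\nu^{-\delta}\le M\|d_1\|$, and call it $\bar n_k$. Then set

$$\rho_k=\frac{(\theta-1)\,(g^k)^Td_1\,\|d_1\|^\eta}{1+\|\lambda^k\|_1\|d_1\|^\eta},\qquad d_2=d(v-\rho_k\mathbf 1), \tag{5}$$

$$d_3=d\big(N_k^Td_2-c_{J_k}(x^k+d_2)-\|d_2\|^\eta\mathbf 1\big). \tag{6}$$

**(S.3) Arc search.** If $\|d_3-d_2\|>\|d_2\|$, reset $d_3=d_2$. With $x(t)=x^k+td_2+t^2(d_3-d_2)$, let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$c(x(t))<0,\qquad f_{\bar n_k}(x(t))-f_{\bar n_k}(x^k)\le ut\,(g^k)^Td_2+\alpha_k. \tag{7}$$

**(S.4) Update.** Set $x^{k+1}=x(t_k)$. Choose $n_{k+1}\ge\bar n_k$ with $n_{k+1}^{-\delta}<\alpha_{k+1}$, and a symmetric positive definite $H_{k+1}$. Increase $k$ by one and return to (S.1).

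*Remarks*

(a) All iterates satisfy $c(x^k)<0$, so the formula for $v$ agrees with the two-case definition [1, (17)].

(b) The test in (S.1) is printed in [1] as $\|V_k\|<w$. Its stated purpose is to make $V_k$ nonsingular, which a norm cannot do. For example, with $c(x)=(x-1,-x-1)$, $x^1=0$, $H_1=1$, and $\varepsilon$ large, $V_1$ is singular and has norm at least $1$. We use the determinant, as in [1, Lemma 10]. The proofs also apply to the other natural readings, namely the least singular value of $V_k$ and $\det(N_k^TN_k)$. They need only that the tested quantity is continuous and vanishes exactly when $V_k$ is singular.

(c) If $J_k=\emptyset$, then $V_k=H_k$, $\lambda^k=0$, and all four directions equal $-H_k^{-1}g^k$. This is the separate branch (S2.1)–(S2.4) of [1]. The direction is printed there as $-H_kg^k$, but $-H_k^{-1}g^k$ is the one used in [1, (27), (102), (104)]. Theorem 9 holds for either version, since $H_k^{-1}$ also satisfies bounds of the following kind.

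**Assumption 5.** The eigenvalues of all the matrices $H_k$ lie in a fixed interval $[C_1,C_2]\subset(0,\infty)$.

Assumptions 1, 2, 3, and 5 are in force from now on. We write $a=O(b)$ or $a\lesssim b$ when $\|a\|\le Kb$ with $K$ independent of $k$, $\nu$, and $t$. We write $a\asymp b$ when $a\lesssim b\lesssim a$.

**Lemma 6.** *The pair $(\varepsilon,w)$ is reduced only finitely often during the whole run. In particular, $\varepsilon$ stays above some $\bar\varepsilon>0$. The matrices $V_k$ and $V_k^{-1}$ are uniformly bounded.*

*Proof.* Consider matrices $V$ formed as in (S.1) from a point $x\in\mathcal F$, an index set $J$, and a symmetric $H$ with eigenvalues in $[C_1,C_2]$. Such a matrix is nonsingular exactly when $\nabla c_J(x)$ has independent columns.

There is $\tau>0$ such that $|\det V|\ge\tau$ whenever $c_J(x)\ge-\tau\mathbf 1$. Otherwise, letting $\tau\to0$ and using compactness, we would obtain a singular $V$ with $J\subset I_0(x)$, contrary to Assumption 2.

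Since $\psi_k\le M$, no reduction occurs once $\varepsilon M\le\tau$ and $w\le\tau$. So $\varepsilon$ and $w$ stay away from zero. The matrices $V_k$ of each size therefore lie in a compact set of invertible matrices. □

Put $r_k=\mathcal R_\nu(x^k,\lambda^k)$, where $\nu$ is the current sample size. The next lemma measures the quantities of (S.2) by $r_k$. The descent identity in its proof is that of [1, Lemma 12].

**Lemma 7.** *Uniformly over all $k$ and all sample sizes tried in (S.2), $\lambda^k$ and $r_k$ are bounded, and*

$$\|d_1\|\asymp r_k,\qquad d_2=d_1+O(r_k^\eta)=O(r_k), \tag{8}$$

$$r_k^{2+\eta}\lesssim\rho_k\lesssim r_k^\eta,\qquad r_k^2\lesssim-(g^k)^Td_2. \tag{9}$$

*Proof.* We omit the index $k$. The vector $g$ is bounded, so by Lemma 6 the same holds for $d_0,\lambda,v,d_1$, and $r$. From (4), $g+N\lambda_J=-Hd_0$ and $N^Td_0=0$. Since $\min\{-c_i(x),\lambda_i\}=0$ for $i\notin J$,

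$$r^2=\|Hd_0\|^2+\|v\|^2 .$$

For any $b$, the vector $H(d(b)-d_0)$ lies in the range of $N$, and so is orthogonal to $d_0$. Hence

$$d_0^THd(b)=d_0^THd_0,\qquad -g^Td(b)=d_0^THd_0+\lambda_J^Tb. \tag{10}$$

By Lemma 6, $d_1=d_0+O(\|v\|)=O(r)$. Conversely, $v=N^Td_1$ and $C_1\|d_0\|^2\le d_0^THd_1$ give $r=O(\|d_1\|)$.

For each $i\in J$, either $v_i=\lambda_i$ or $0<v_i<\lambda_i$. Thus $\lambda_J^Tv\ge\|v\|^2$, and (10) gives $r^2\lesssim-g^Td_1$. The denominator in (5) lies between $1$ and a constant, so the bounds on $\rho$ follow. Lemma 6 gives $d_2-d_1=O(\rho)$, which completes (8). Finally, by (10) and (5),

$$-g^Td_2\ge-g^Td_1-\rho\|\lambda\|_1\ge-\theta\,g^Td_1 .\qquad\square$$

The arc search ends because $c(x^k)<0$ and $\alpha_k>0$. If the loop in (S.2) does not end, then $d_1\to0$ as $\nu\to\infty$, and so $r_k\to0$. Since $c(x^k)<0$, this forces $\lambda^k\to0$ and $\nabla f(x^k)=0$. In that case $(x^k,0)$ is already a KKT pair.

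As in [1], we therefore suppose that the algorithm generates an infinite sequence. From here on, all quantities refer to $\nu=\bar n_k$. We have $\bar n_k^{-\delta}\le n_k^{-\delta}<\alpha_k\to0$ and $\bar n_k^{-\delta}\le M\|d_1\|\lesssim r_k$. Hence $r_k>0$, and $e_k:=e(\bar n_k)$ satisfies

$$e_k=o(\alpha_k),\qquad e_k=o(r_k). \tag{11}$$

## 3. Convergence

The idea of the following lemma is that the old multiplier nearly solves the new linear system.

**Lemma 8.** *For $k\ge2$,*

$$\|x^k-x^{k-1}\|+\|\lambda^k-\lambda^{k-1}\|+r_k=O(\psi_k^2).$$

*Proof.* We have

$$n_{k-1}^{-\delta}+\mathcal R_{n_{k-1}}(x^{k-1},\lambda^{k-1})=O(\psi_k^2).$$

This follows from (3) if $\psi_k<M$, and from the boundedness of the left side if $\psi_k=M$. By (2) and Assumption 3, every $\mathcal R_\nu$ with $\nu\ge n_{k-1}$ is therefore within $O(\psi_k^2)$ of $\mathcal R$. In particular $r_{k-1}=O(\psi_k^2)$, so (8) and (S.3) give $x^k-x^{k-1}=O(\psi_k^2)$. Since $\mathcal R$ is Lipschitz,

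$$\mathcal R_{\bar n_k}(x^k,\lambda^{k-1})=O(\psi_k^2). \tag{12}$$

We claim that $\lambda_i^{k-1}=O(\psi_k^2)$ for $i\notin J_k$. By (12), $\min\{-c_i(x^k),\lambda_i^{k-1}\}=O(\psi_k^2)$, which proves the claim if the minimum is $\lambda_i^{k-1}$. Otherwise $\bar\varepsilon\psi_k\le-c_i(x^k)=O(\psi_k^2)$. Then $1=O(\psi_k)$, and the claim holds because $\lambda^{k-1}$ is bounded.

Now (4), (12), and the claim give

$$V_k\begin{pmatrix}d_0\\ \lambda^k_{J_k}-\lambda^{k-1}_{J_k}\end{pmatrix}=-\begin{pmatrix}g^k+N_k\lambda^{k-1}_{J_k}\\0\end{pmatrix}=O(\psi_k^2).$$

Thus $\lambda^k-\lambda^{k-1}=O(\psi_k^2)$, by Lemma 6 on $J_k$ and by the claim outside $J_k$. We may therefore replace $\lambda^{k-1}$ by $\lambda^k$ in (12), which gives $r_k=O(\psi_k^2)$. □

**Theorem 9.** *Let Assumptions 1, 2, 3, and 5 hold, and let $\{(x^k,\lambda^k)\}$ be an infinite sequence generated by Algorithm 4. Then the sequence is bounded and*

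$$\sum_k\mathcal R(x^k,\lambda^k)^{3+\eta}<\infty .$$

*In particular, each of its accumulation points is a KKT pair of (1).*

*Proof.* Boundedness follows from Assumption 1 and Lemma 7. Since $\|d_3-d_2\|\le\|d_2\|=O(r_k)$ and $r_k$ is bounded, each $\varphi\in\{f,c_1,\dots,c_m\}$ satisfies

$$\varphi(x(t))=\varphi(x^k)+t\nabla\varphi(x^k)^Td_2+O(t^2r_k),\qquad 0<t\le1 .$$

For $i\in J_k$ we have $\nabla c_i(x^k)^Td_2=v_i-\rho_k\le-c_i(x^k)-\rho_k$. For $i\notin J_k$, Lemma 8 gives $r_k\lesssim\psi_k^2\lesssim\bar\varepsilon\psi_k\le-c_i(x^k)$. Together with (8) and (9), these facts give constants $\kappa,K>0$ such that

$$\begin{aligned}
c_i(x(t))&\le-tr_k\,(\kappa r_k^{1+\eta}-Kt), && i\in J_k,\\
c_i(x(t))&\le-r_k\,(\kappa-Kt), && i\notin J_k,\\
f(x(t))-f(x^k)-ut\,(g^k)^Td_2&\le-tr_k\,(\kappa r_k-Kt)+Ke_k .
\end{aligned}$$

In the first line we dropped the term $(1-t)c_i(x^k)\le0$.

Since $r_k$ is bounded, there is $\gamma>0$ such that $\gamma r_k^{1+\eta}\le1$ and all three parentheses on the right are positive for $0<t\le\gamma r_k^{1+\eta}$. For such $t$ the point $x(t)$ is strictly feasible, so replacing $f$ by $f_{\bar n_k}$ in the third line costs at most $2e_k$. For large $k$ we have $(K+2)e_k\le\alpha_k$ by (11), and then every such $t$ satisfies (7). Hence

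$$t_k\ge\beta\gamma\,r_k^{1+\eta}.$$

By (7) and (9), there is $\kappa'>0$ such that, for large $k$,

$$f(x^{k+1})-f(x^k)\le ut_k(g^k)^Td_2+\alpha_k+2e_k\le-\kappa'r_k^{3+\eta}+2\alpha_k .$$

Since $f$ is bounded on $\mathcal F$ and $\sum\alpha_k<\infty$, summation gives $\sum r_k^{3+\eta}<\infty$. Finally, $\mathcal R(x^k,\lambda^k)\le r_k+e_k=O(r_k)$, and $\mathcal R$ is continuous. □

Theorem 9 contains [1, Theorem 20].

## 4. Rate of Convergence

Let $(x^*,\lambda^*)$ be an accumulation point of $\{(x^k,\lambda^k)\}$, and put $A=I_0(x^*)$. Let $\Pi_k$ and $\Pi_*$ be the orthogonal projections onto the kernels of $\nabla c_A(x^k)^T$ and $\nabla c_A(x^*)^T$. If $A$ is empty, both are the identity.

**Assumption 10.** The function $f$ is $C^2$ near $x^*$, and with $B=\nabla^2_{xx}L(x^*,\lambda^*)$ the following hold.

(i) $B$ is positive definite on the kernel of $\nabla c_A(x^*)^T$.

(ii) $\lambda_i^*>0$ for all $i\in A$.

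(iii) $\Pi_k(H_k-B)d_2=o(\|d_2\|)$.

These are the second-order sufficiency, strict complementarity, and Dennis-Moré conditions of [1, Assumptions 21, 28, and 32]. For $A=\emptyset$ they reduce to the conditions used in [1, Theorem 40]. The Lipschitz continuity of the Hessians assumed in [1] is not needed.

**Lemma 11.** *Under Assumption 10, $(x^k,\lambda^k)\to(x^*,\lambda^*)$. For large $k$, $J_k=A$ and $v=-c_A(x^k)$.*

*Proof.* By (ii), near $(x^*,\lambda^*)$ the entry $\min\{-c_i(x),\lambda_i\}$ equals $-c_i(x)$ for $i\in A$ and $\lambda_i$ for $i\notin A$. So $\Phi$ is $C^1$ there. A null vector $(z,\mu)$ of its Jacobian at $(x^*,\lambda^*)$ satisfies

$$\mu_i=0\ \ (i\notin A),\qquad\nabla c_A(x^*)^Tz=0,\qquad Bz+\nabla c_A(x^*)\mu_A=0 .$$

Then $z^TBz=0$, so $z=0$ by (i), and $\mu=0$ by Assumption 2. By the inverse function theorem, some closed ball of radius $2a>0$ about $(x^*,\lambda^*)$ contains no other zero of $\Phi$.

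We now use a standard argument (cf. [7]). By Theorem 9, only finitely many iterates are at distance between $a$ and $2a$ from $(x^*,\lambda^*)$. Theorem 9, (2), and (3) also give $\psi_k\to0$, so by Lemma 8 the distance between consecutive iterates tends to zero. The sequence enters the ball of radius $a$ infinitely often, and therefore eventually stays in it. Its only accumulation point is then $(x^*,\lambda^*)$.

For large $k$, $\psi_k\to0$ implies $J_k\subset A$. For $i\in A$ we eventually have $\lambda_i^k>-c_i(x^k)>0$, so $i\in J_k$ and $v_i=-c_i(x^k)$. □

Since $r_k\to0$, Lemmas 7 and 11 give, for large $k$,

$$\|d_2\|\asymp r_k,\qquad c_A(x^k)+N_k^Td_2=-\rho_k\mathbf 1=o(r_k^2). \tag{13}$$

We first show that the full step is superlinear, by the classical argument for the Boggs-Tolle-Wang condition [8, 9]. We then deduce that the step is accepted. This order is also familiar from other settings; see, for example, [10].

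**Lemma 12.** *Under Assumption 10, $x^k+d_2-x^*=o(r_k)$ and $\|x^k-x^*\|\asymp r_k$.*

*Proof.* Let $z=x^k-x^*$. By (4), (11), and $\Pi_kN_k=0$,

$$\Pi_kH_kd_2=-\Pi_kg^k=-\Pi_k\nabla_xL(x^k,\lambda^*)+o(r_k)=-\Pi_kBz+o(\|z\|+r_k).$$

Combine this with (iii), and combine (13) with $c_A(x^k)=N_k^Tz+o(\|z\|)$. We obtain

$$\begin{pmatrix}\Pi_kB\\N_k^T\end{pmatrix}(z+d_2)=o(\|z\|+r_k).$$

The matrices on the left converge, by Assumption 2. Their limit is injective: if $\nabla c_A(x^*)^Ty=0$ and $\Pi_*By=0$, then $y^TBy=0$, so $y=0$ by (i). Hence $z+d_2=o(\|z\|+r_k)$. Since $\|d_2\|\asymp r_k$, this gives first $z=O(r_k)$ and then both assertions. □

**Theorem 13.** *Under the hypotheses of Theorem 9 and Assumption 10, the whole sequence converges to $(x^*,\lambda^*)$, $t_k=1$ for large $k$, and*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

*Proof.* Convergence is Lemma 11. Let $k$ be large, and take $d_3$ as defined by (6). By (13), $c_A(x^k+d_2)=O(r_k^2)$. The right sides of the systems for $d_3$ and $d_2$ therefore differ only by

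$$N_k^T(d_3-d_2)=-c_A(x^k+d_2)-\|d_2\|^\eta\mathbf 1=O(r_k^2).$$

By Lemma 6, $d_3-d_2=O(r_k^2)$, so $d_3$ is not reset in (S.3). Put $\hat x=x(1)=x^k+d_3$. Lemma 12 gives

$$\hat x-x^*=o(r_k),\qquad x^k-x^*=-d_2+o(r_k). \tag{14}$$

Since $\nabla c$ is locally Lipschitz,

$$c_A(\hat x)=c_A(x^k+d_2)+N_k^T(d_3-d_2)+O(r_k^3)=-\|d_2\|^\eta\mathbf 1+O(r_k^3).$$

As $2<\eta<3$, the entries of this vector are negative and $o(r_k^2)$. The other constraints are negative near $x^*$. Thus $\hat x$ is strictly feasible.

To check the decrease condition, write $f=L(\cdot,\lambda^*)-\lambda^{*T}c$ and expand $L(\cdot,\lambda^*)$ about its stationary point $x^*$. Using (14) and $c_A(\hat x)=o(r_k^2)$ in the first line below, and (11), (13), and (14) in the second, we get

$$\begin{aligned}
f(\hat x)-f(x^k)&=-\tfrac12d_2^TBd_2+\lambda^{*T}c(x^k)+o(r_k^2),\\
(g^k)^Td_2&=-d_2^TBd_2+\lambda^{*T}c(x^k)+o(r_k^2).
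\end{aligned}$$

Since $\lambda^{*T}c(x^k)\le0$,

$$f(\hat x)-f(x^k)\le\tfrac12(g^k)^Td_2+o(r_k^2)\le u\,(g^k)^Td_2,$$

where the last step uses $u<1/2$ and (9). Replacing $f$ by $f_{\bar n_k}$ costs at most $2e_k\le\alpha_k$. So (7) holds at $t=1$, and $x^{k+1}=\hat x$. The rate follows from (14) and $\|x^k-x^*\|\asymp r_k$. □

Theorem 13 contains [1, Theorems 35 and 40].

## 5. Conclusion

Under the hypotheses of [1], and with the algorithm read as in the remarks of Section 2, we have reproved the global and superlinear convergence of the quasi-Monte-Carlo-based feasible SSLE method. The essential estimate is $r_k=O(\psi_k^2)$. It shows that every constraint outside the working set has slack at least a fixed multiple of the current residual, although the set was chosen from the previous one. The step length is then bounded below by a multiple of a power of the residual, and summation finishes the global proof. The accuracy of the integration rule enters only through Assumption 3, so the results apply to any rule with that accuracy.
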